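# A Sharp Square-Root Bound on the Dimension of a Common Message in Dissipativity-Based Round-Robin Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how few numbers the observers of a strongly connected Round-Robin network can exchange when they share one message matrix, poll fast, and are designed using storage functions attached to the nodes. Consider a diagonal plant with $n$ distinct positive eigenvalues, each node measuring one mode. On balanced graphs, the design LMIs of Ugrinovskii and Fridman are infeasible unless messages have dimension $r\ge n$. With matrix supply rates, the least feasible dimension falls to exactly $\lceil(\sqrt{8n+1}-1)/2\rceil$, provided $n$ is large and no octave contains more than $n^{1/2-\varepsilon}$ eigenvalues. The exponent $1/2$ cannot be increased. Smooth convex storage functions of polynomial growth give no further reduction: for any plant whose detection takes $\nu$ sensors, they require $r(r+1)/2\ge\nu$.

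**Keywords:** Distributed estimation, Round-Robin protocol, vector dissipativity, separable Lyapunov functions, communication lower bounds.

## 1. Introduction

The traffic in a network of observers depends on how often the nodes communicate and on how much they send each time. The Round-Robin protocol of Ugrinovskii and Fridman [1] reduces the first factor, since a node listens to one neighbour at a time. The second factor is set by a matrix $H$ which compresses an estimate $\hat x_j$ into a message $H\hat x_j$. In [1] such matrices are given, and the gains are computed from linear matrix inequalities (LMIs) based on the vector dissipativity method of [2].

Which matrices $H$ make such LMIs feasible? Detectability conditions for networks with a common $H$ were obtained in [3], where feasibility of the design inequalities was described as an essentially open problem. Those conditions bound the rank of the observability matrix of $(H,A)$, so they can hold with scalar messages. Later work has treated the order of the observers [4], rank-deficient coupling [5], and trade-offs between sensing, connectivity and communication [6]. The conservatism of scalar passivity indices was examined in [7]. To our knowledge, no published result determines the message dimension that a dissipativity-based design requires.

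The objective of this paper is to find that dimension. Our benchmark is a plant with $n$ distinct real unstable modes, each measured by its own node.

Our first contribution is a lower bound for the LMIs of [1]. For the benchmark on a balanced graph, they permit no compression of a common message, whatever the eigenvalues and the polling rate.

The second contribution limits how far this can be improved. Replace the scalar supply coefficients of [1] by matrices attached to the edges, as in [8]. We show that the resulting LMIs are feasible whenever any sum of smooth convex functions of polynomial growth proves convergence. Every such design needs $r(r+1)/2\ge\nu$, where $r$ is the message dimension and $\nu$ is the least number of sensors that detect the plant. This bound holds for every plant.

Our main result is that the square-root bound is attained exactly. For the benchmark, let $m$ be the largest number of eigenvalues in an interval $[t,2t]$. For large $n$, the least dimension $r^*$ satisfies

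$$
\max\{r_0(n),\,2m/3\}\le r^*\le\max\{r_0(n),\,\lceil m e^{3\sqrt{\ln n}}\rceil\},\qquad r_0(n)=\Big\lceil\frac{\sqrt{8n+1}-1}{2}\Big\rceil. \tag{1}
$$

Thus $r^*$ is known exactly when $m\le n^{1/2-\varepsilon}$, and within a factor $n^{o(1)}$ for every choice of distinct positive eigenvalues.

The construction identifies modes with edges of a complete graph on a discrete torus. Grouping edges by their midpoints and applying the parallelogram law is an idea from the theory of induced matchings, which goes back to Behrend and to Ruzsa and Szemerédi; the version closest to ours is [9]. Using quadratic weights instead of deleting edges follows Strassen [10]. The bound $2m/3$ uses the rescaling of Forster [11].

These results concern feasibility under fast polling. We do not optimize the polling period or the $H_\infty$ level, and the constructed matrices are poorly scaled for large $n$.

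Section 2 formulates the problem and Section 3 states the results. An example is given in Section 4 and conclusions in Section 5.

**Notation.** The transpose of $X$ is $X'$, and inequalities between symmetric matrices refer to definiteness. The vector $u_k$ is the $k$-th unit vector, and $\mathbf 1$ is the vector of ones. The number $r_0(n)$ in (1) is the least $r$ with $r(r+1)/2\ge n$.

## 2. The problem formulation

### 2.1. Graph theory

The network is a strongly connected digraph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, without self-loops. Node $i$ listens to the nodes in $\mathcal V_i$ and is heard by the nodes in $\mathcal O_i=\{l:i\in\mathcal V_l\}$. Put $p_i=|\mathcal V_i|$ and $q_i=|\mathcal O_i|$. The graph is *balanced* if $p_i=q_i$ for all $i$.

The Laplacian $\mathcal L$ has a simple zero eigenvalue, and its other eigenvalues have positive real parts. It has a positive left null vector $\rho$ with $\sum_i\rho_i=1$, so that $p_i\rho_i=\sum_{l\in\mathcal O_i}\rho_l$.

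### 2.2. Distributed estimation with short messages

The plant and the measurements are

$$
\dot x=Ax+B_2w,\qquad y_i=C_ix+D_i\xi_i,\qquad \xi_i=[w'\ v_i']'\in L_2[0,\infty).
$$

Let $t_{ij}(t)\in[t-\tau,t]$ be the last time at which node $i$ polled node $j$. The observers of [1] are

$$
\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)+K_iH_i\sum_{j\in\mathcal V_i}(\hat x_j-\hat x_i)(t_{ij}(t)). \tag{2}
$$

They solve the *$H_\infty$ consensus problem* if two conditions hold. The errors $e_i=x-\hat x_i$ are exponentially stable when $\xi=0$. Also, for some $P>0$ and with $e_i(t)=x_0$ for $t\le0$,

$$
\frac1N\sum_i\sum_{j\in\mathcal V_i}\|e_j-e_i\|_2^2\le\gamma^2\Big(x_0'Px_0+\frac1N\|\xi\|_2^2\Big).
$$

For $\tau=0$ and $\xi=0$, the errors obey

$$
\dot e_i=f_i(e):=(A-L_iC_i)e_i+K_iH_i\sum_{j\in\mathcal V_i}(e_j-e_i). \tag{3}
$$

The following standard fact links (3) to the sampled network.

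**Lemma 1.** *If (3) is asymptotically stable, there are $\tau_0,\gamma>0$ such that (2) solves the $H_\infty$ consensus problem for every schedule with $\tau\le\tau_0$.*

The LMIs of [1, Theorem 2], of which the synthesis LMIs of [1, Theorem 3] are a special case, involve matrices $P_i=Y_i^{-1}>0$ and scalars $\alpha_i>0$, $0\le\pi_i<2\alpha_i/q_i$. We use only one consequence of them, verified in Section 6.2. With $V_i(e_i)=e_i'P_ie_i$, for all $e$ and $i$,

$$
2e_i'P_if_i(e)+2\alpha_iV_i(e_i)+\frac1{\gamma^2}\Big((p_i+q_i)\|e_i\|^2-2e_i'\sum_{j\in\mathcal V_i}e_j\Big)\le\sum_{j\in\mathcal V_i}\pi_jV_j(e_j). \tag{4}
$$

Summation over $i$ shows that $\sum_iV_i$ is a strict Lyapunov function for (3). This suggests a much wider class of designs.

**Definition 1.** A matrix $H$ is *admissible* if, with $H_i=H$, there are gains $K_i,L_i$ and positive definite convex $C^1$ functions $V_i$ of polynomial growth such that

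$$
\sum_i\nabla V_i(e_i)'f_i(e)<0\quad\text{for all }e\ne0 .
$$

The least number of rows of an admissible matrix is denoted by $r^*$.

By Lemma 1, an admissible $H$ yields a solution of the $H_\infty$ consensus problem under fast polling. When the $H_i$ differ, lower bounds on $r^*$ apply to the rank of the matrix obtained by stacking them.

Let $\mathcal U_i$ be the undetectable subspace of $(C_i,A)$. It is the part of the unobservable subspace that belongs to eigenvalues with nonnegative real part. We assume that $A$ is not Hurwitz and that the plant is *jointly detectable*, that is, $\bigcap_i\mathcal U_i=\{0\}$. Let $\nu$ be the least size of a set $S\subset\mathcal V$ with $\bigcap_{i\in S}\mathcal U_i=\{0\}$.

The benchmark network is

$$
N=n,\qquad A=\operatorname{diag}[\lambda_1,\dots,\lambda_n],\quad 0<\lambda_1<\dots<\lambda_n,\qquad C_i=u_i'. \tag{5}
$$

For this network $\mathcal U_i=\{x:x_i=0\}$ and $\nu=n$.

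## 3. The main results

We begin with the conditions of [1].

**Theorem 1.** *Consider the network (5) on a balanced graph, with arbitrary matrices $H_i$. Suppose the LMIs of [1, Theorem 2] are feasible for some $\gamma$ and some schedule. Then, for every $S\subset\mathcal V$, the stack of the matrices $H_i$ with $\mathcal V_i\cap S\ne\emptyset$ has rank at least $|S|$.*

*In particular, a common matrix $H$ must have rank $n$. On an undirected star, the matrix of the hub must have rank at least $n-1$ even if the $H_i$ differ.*

Proofs omitted from this section are in the Appendix.

The next theorem characterizes admissibility and gives a replacement for (4). Write $z_i=He_i$.

**Theorem 2.** *The following statements are equivalent.*

*(i) $H$ is admissible.*

*(ii) The only matrices $Z_i\ge0$ with*

$$
\operatorname{im}Z_i\subset\mathcal U_i,\qquad AZ_i+Z_iA'\ge0,\qquad HZ_1H'=\dots=HZ_NH' \tag{6}
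$$

*are $Z_1=\dots=Z_N=0$.*

*(iii) There are $P_i>0$ and symmetric $M_i$ such that*

$$
\sum_iM_i=0,\qquad 2x'P_iAx<x'H'M_iHx\quad\text{for }0\ne x\in\mathcal U_i . \tag{7}
$$

*(iv) There are gains $K_i,L_i$, matrices $P_i>0$, $\Pi_{ij}>0$ and a constant $\alpha>0$ such that, for all $e$ and $i$,*

$$
2e_i'P_if_i(e)+2\alpha e_i'P_ie_i+\sum_{l\in\mathcal O_i}z_i'\Pi_{li}z_i\le\sum_{j\in\mathcal V_i}z_j'\Pi_{ij}z_j . \tag{8}
$$

**Remark 1.** For fixed $\alpha$, condition (8) is one LMI per node in the variables $P_i$, $P_iL_i$, $P_iK_i$ and $\Pi_{ij}$. Unlike (4), it does not tie the supply received from a neighbour to that neighbour's storage function.

Condition (7) gives the general lower bound.

**Theorem 3.** *For every plant, $r^*\ge r_0(\nu)$.*

*Proof.* Let $H$ be admissible with $r$ rows. The strict inequalities in (7) survive when $M_i$ is replaced by $\tilde M_i=M_i-\epsilon I$ with small $\epsilon>0$. Then $-I$ lies in the cone generated by the $\tilde M_i$. Symmetric $r\times r$ matrices form a space of dimension $r(r+1)/2$, so Carathéodory's theorem gives

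$$
-I=\sum_{i\in S}\theta_i\tilde M_i,\qquad\theta_i>0,\quad |S|\le r(r+1)/2 .
$$

Suppose $\bigcap_{i\in S}\mathcal U_i\ne\{0\}$. Its complexification contains an eigenvector $v$ of $A$ whose eigenvalue has $\operatorname{Re}\lambda\ge0$. For $i\in S$,

$$
(Hv)^*\tilde M_iHv>2\operatorname{Re}\lambda\;v^*P_iv\ge0 .
$$

Adding with weights $\theta_i$ gives $-\|Hv\|^2>0$, which is impossible. Hence $|S|\ge\nu$. $\square$

We now construct matrices that attain this bound. Suppose the eigenvalues of $A$ with nonnegative real part are simple and equal to $0<\lambda_1<\dots<\lambda_n$, with eigenvectors $x^1,\dots,x^n$. Put

$$
m=\max_{t>0}\#\{k:t\le\lambda_k\le2t\},\qquad c_{kl}=\frac{2\sqrt{\lambda_k\lambda_l}}{\lambda_k+\lambda_l}\le1 .
$$

Call vectors $h_1,\dots,h_n\in\mathbf R^r$ *separated* if there are symmetric matrices $G_1,\dots,G_n$ with

$$
h_k'G_jh_k=\delta_{jk}\quad\text{for all }j,k,\qquad\sum_{l\ne k}c_{kl}\sum_{j=1}^n|h_k'G_jh_l|<\frac12\quad\text{for all }k. \tag{9}
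$$

**Lemma 2.** *If the vectors $h_k=Hx^k$ are separated, then $H$ is admissible.*

The equalities in (9) ask only that the matrices $h_kh_k'$ be linearly independent. The difficulty is to control the cross terms between nearby eigenvalues when these matrices use up every available dimension. The next lemma does this.

**Lemma 3.** *There is an absolute constant $r_1$ such that separated vectors exist in $\mathbf R^r$ whenever*

$$
r\ge r_1,\qquad r(r+1)/2\ge n,\qquad m\le re^{-3\sqrt{\ln r}} . \tag{10}
$$

The restriction on $m$ is necessary up to its subpolynomial factor.

**Lemma 4.** *For the network (5), $r^*>2m/3$.*

These lemmas lead to the main result.

**Theorem 4.** *(i) Suppose the eigenvalues of $A$ with nonnegative real part are $n$ simple positive numbers, and $r$ satisfies (10). Then there is a matrix $H$ with $r$ rows, depending only on $A$, for which (8) is feasible for every jointly detectable family of sensors and every strongly connected graph.*

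*(ii) There is an absolute constant $n_0$ such that (1) holds for every network (5) with $n\ge n_0$. In particular, for such networks,*

$$
r^*=\Big\lceil\frac{\sqrt{8n+1}-1}{2}\Big\rceil\qquad\text{if }\ m\le\sqrt n\,e^{-3\sqrt{\ln n}},
$$

*and this equality fails if $m\ge3\sqrt n$.*

*Proof.* (i) Take the vectors of Lemma 3, set $Hx^k=h_k$, and let $H$ vanish on the stable subspace of $A$. Then apply Lemma 2 and Theorem 2.

(ii) The lower bound in (1) combines Theorem 3 and Lemma 4. Let $r$ be the right-hand side of (1). If $r<n$, then (10) holds for large $n$, and part (i) applies. If $r\ge n$, use $H=I$. This matrix is admissible because (6) then forces the $Z_i$ to be equal, with image in $\bigcap_i\mathcal U_i=\{0\}$. The last two claims follow since $\sqrt n\le r_0(n)\le2\sqrt n$ for large $n$. $\square$

**Remark 2.** Theorem 3 is also exact for a bank of harmonic oscillators with distinct positive frequencies and arbitrary jointly detectable sensors. Take $A$ skew-symmetric and block diagonal, and let $S$ be a detecting set of $\nu$ nodes. Choose $g_s\in\mathbf R^{r_0(\nu)}$, $s\in S$, with the $g_sg_s'$ linearly independent. Assign each oscillator to a node $s\in S$ that detects it, and give it the columns $[g_s\ 0]$ of $H$.

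In (6), the matrix $AZ_i+Z_iA'$ has zero trace, so it vanishes. Hence $Z_i$ is block diagonal, with a nonnegative multiple of $I_2$ for each oscillator. The coefficient of $g_sg_s'$ in $HZ_iH'$ is independent of $i$ and is zero for $i=s$. Therefore all $Z_i$ vanish, and $r^*=r_0(\nu)$.

## 4. Example

Consider (5) with $A=\operatorname{diag}[1,14,196]$ on a ring of three nodes. By Theorem 1, the LMIs of [1] need a common message of dimension three. Now take

$$
H=\begin{bmatrix}1&0&-1\\0&1&-1\end{bmatrix},\quad
M_1=\begin{bmatrix}-2&1\\1&1\end{bmatrix},\quad
M_2=\begin{bmatrix}1&1\\1&-2\end{bmatrix},\quad
M_3=\begin{bmatrix}1&-2\\-2&1\end{bmatrix}.
$$

The $M_i$ add up to zero. If $k,l$ are the indices other than $i$, then $x'H'M_iHx=x_k^2-4x_kx_l+x_l^2$ on $\mathcal U_i$. In these coordinates this form equals $2x'X_iAx$, where

$$
X_i=\begin{bmatrix}\frac1{2\lambda_k}&\frac{-2}{\lambda_k+\lambda_l}\\[2pt] \frac{-2}{\lambda_k+\lambda_l}&\frac1{2\lambda_l}\end{bmatrix}.
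$$

Each $X_i$ is positive definite, because $(\lambda_k+\lambda_l)^2>16\lambda_k\lambda_l$ for all three pairs. So (7) holds with $P_i=X_i-\epsilon I$ on $\mathcal U_i$, and Theorem 3 gives $r^*=2$.

The saving grows with the network. Let $\lambda_k=2^{k/n^a}$ with fixed $0\le a<1$, so that $m=\lfloor n^a\rfloor+1$. On balanced graphs, the LMIs of [1] need dimension $n$ for every $a$. By Theorem 4, the LMIs (8) need exactly $r_0(n)$ if $a<1/2$ and $n$ is large, and they need $n^{a+o(1)}$ if $a\ge1/2$.

The remaining cost comes from separability of the Lyapunov function. The protocol itself works for (5) with the scalar message $H=\mathbf 1'$, as a high-gain argument in the spirit of [5] shows. Let $L_i=\ell_iu_i$ and $\chi_i(s)=\det(sI-A+L_iC_i)$. Then

$$
\chi(s):=\sum_i\rho_i\chi_i(s)=\det(sI-A)\Big(1+\sum_i\frac{\rho_i\ell_i}{s-\lambda_i}\Big)
$$

can be any monic polynomial of degree $n$. Make it Hurwitz, and perturb the $\ell_i$ so that each $\chi_i$ has simple roots. By partial fractions, choose $K_i$ with

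$$
H(sI-A+L_iC_i)^{-1}K_i=\kappa(s+1)^{n-1}/\chi_i(s).
$$

The characteristic polynomial of (3) is then $\det(\operatorname{diag}[\chi_i]+\kappa(s+1)^{n-1}\mathcal L)$.

Divide it by $\kappa^{n-1}$ and let $\kappa\to\infty$. The adjugate of $\mathcal L$ is a nonzero multiple of $\mathbf 1\rho'$, so the limit is a nonzero multiple of $(s+1)^{(n-1)^2}\chi(s)$. This accounts for $n^2-n+1$ stable roots. The substitution $s=\kappa\sigma$ shows that the other $n-1$ roots are asymptotic to $-\kappa$ times the nonzero eigenvalues of $\mathcal L$. Thus (3) is stable for large $\kappa$, and Lemma 1 applies.

## 5. Conclusions

For plants with one real unstable mode per sensor and balanced graphs, the LMIs of [1] require a common message as long as the state. Matrix supply rates reduce its length to about $\sqrt{2n}$ when the eigenvalues are sufficiently spread, and no design covered by Definition 1 can save one further coordinate. We do not know whether the factor $e^{3\sqrt{\ln n}}$ in (1) can be replaced by a constant.

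## 6. Appendix

### 6.1. Proof of Lemma 1

Write the sampled error system as $\dot e=\mathcal Ae+g+\mathcal B\xi$, where $\mathcal A$ is the Hurwitz matrix of (3) and $g$ collects the sampling errors. Let $e_0$ bound the norm of the initial function. For a constant $c$ independent of the schedule,

$$
\|g(t)\|\le c\int_{\max(0,t-\tau)}^t\|\dot e(s)\|ds+ce_0\,1_{[0,\tau]}(t).
$$

Take $\alpha\ge0$ with $\mathcal A+\alpha I$ Hurwitz, and let $|f|_T$ be the $L_2[0,T]$ norm of $e^{\alpha t}f$. For $\tau\le1$ there are constants, independent of $T$ and the schedule, such that

$$
|g|_T\le c_1(\tau|\dot e|_T+e_0),\qquad |e|_T+|\dot e|_T\le c_2(e_0+|g|_T+|\xi|_T).
$$

If $c_1c_2\tau\le1/2$, then $|e|_T+|\dot e|_T\le c_3(e_0+|\xi|_T)$. The choice $\alpha=0$ gives the performance bound. For $\alpha>0$ and $\xi=0$, the function $e^{\alpha t}e$ and its derivative have $L_2$ norms $O(e_0)$. Hence $\|e(t)\|=O(e_0e^{-\alpha t})$. $\square$

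### 6.2. Proof of Theorem 1

We first verify (4), using the notation of [1]. Evaluate $\eta_i'\Xi_i\eta_i\le0$ at a vector in which every sampled or delayed error equals its current value, $\xi_i=0$ and $\dot e_i=f_i(e)$. The descriptor term, the term containing $\Psi_i$ and the terms $\mathcal W_j$ vanish. What remains is the left side of (4) minus its right side, plus

$$
\dot e_i'\Big(\tau_i^2R_i+\sum_{l\in\mathcal O_i}\tau_l^2W_i\Big)\dot e_i+(1-e^{-2\alpha_i\tau_i})e_i'S_ie_i\ge0 .
$$

This proves (4).

Suppose the rank condition fails for $S$. Then there is $\beta\ne0$, supported in $S$, such that $H_i\beta=0$ whenever $\mathcal V_i\cap S\ne\emptyset$. Define

$$
\mathcal K_i=\{\operatorname{diag}[\beta]\,c:\ c\in[0,1]^n,\ c_i=0\},\qquad\mu_i=\max_{\mathcal K_i}V_i .
$$

Fix $i$. By convexity, the maximum is attained at a vertex $e_i=\beta_T$. Here $T\subset S\setminus\{i\}$, and $\beta_T$ agrees with $\beta$ on $T$ and vanishes elsewhere. Since $e^{-At}\mathcal K_i\subset\mathcal K_i$ for $t\ge0$, differentiation at $t=0$ gives $e_i'P_iAe_i\ge0$.

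For $j\in\mathcal V_i$, put $e_j=\beta_T$ if $j\notin T$, and $e_j=\beta_T-\beta=-\beta_{S\setminus T}$ if $j\in T$. In both cases

$$
H_i(e_j-e_i)=0,\qquad V_j(e_j)\le\mu_j,\qquad e_i'e_j\le\|e_i\|^2 .
$$

Also $C_ie_i=0$, so $f_i(e)=Ae_i$. Since $p_i=q_i$, the term of (4) containing $\gamma$ is nonnegative. Therefore

$$
2\alpha_i\mu_i\le\sum_{j\in\mathcal V_i}\pi_j\mu_j .
$$

Summing over $i$ gives $\sum_i(2\alpha_i-q_i\pi_i)\mu_i\le0$, so every $\mu_i$ is zero. But if $\beta_k\ne0$ and $i\ne k$, then $\mu_i\ge V_i(\beta_ku_k)>0$, a contradiction.

The two special cases follow by taking $S=\mathcal V$ and by taking $S$ to be the set of leaves. $\square$

### 6.3. Proof of Theorem 2

*(i) ⇒ (ii).* Suppose (6) has a nonzero solution, and let $\Sigma=HZ_iH'$. Draw a centred Gaussian vector $z$ with covariance $\Sigma$. Then draw each $e_i$ from the centred Gaussian law with covariance $Z_i$, conditioned on $He_i=z$. Unconditionally, $e_i$ is centred Gaussian with covariance $Z_i$. Almost surely $e\ne0$ and $f_i(e)=Ae_i$.

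For $t\ge0$, the covariance of $e_i+tAe_i$ is

$$
Z_i+t(AZ_i+Z_iA')+t^2AZ_iA'\ge Z_i .
$$

So $e_i+tAe_i$ is distributed as $e_i$ plus an independent centred Gaussian vector. Jensen's inequality gives $\mathsf EV_i(e_i+tAe_i)\ge\mathsf EV_i(e_i)$. The gradient of a convex function of polynomial growth has polynomial growth, so we may differentiate at $t=0$. This gives $\mathsf E[\nabla V_i(e_i)'f_i(e)]\ge0$ for every $i$, contrary to Definition 1.

*(ii) ⇒ (iii).* Let the columns of $J_i$ be a basis of $\mathcal U_i$, and write $AJ_i=J_iA_i$. Consider the block diagonal matrices with blocks

$$
\hat P_i,\qquad J_i'H'M_iHJ_i-\hat P_iA_i-A_i'\hat P_i\qquad(i\in\mathcal V),
$$

where $\hat P_i,M_i$ are symmetric and $\sum_iM_i=0$. They form a linear space, and (iii) says that this space contains a positive definite matrix.

If it does not, the separation theorem gives a nonzero positive semidefinite block diagonal matrix orthogonal to it, with corresponding blocks $\Omega_i,\hat Z_i$. Varying $\hat P_i$ gives $\Omega_i=A_i\hat Z_i+\hat Z_iA_i'$, so some $\hat Z_i$ is nonzero. Varying the $M_i$ shows that $HJ_i\hat Z_iJ_i'H'$ is independent of $i$. Thus $Z_i=J_i\hat Z_iJ_i'$ is a nonzero solution of (6).

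*(iii) ⇒ (iv).* The pair induced by $(C_i,A)$ modulo $\mathcal U_i$ is detectable. In a basis adapted to $\mathcal U_i$ we can therefore arrange

$$
A-L_iC_i=\begin{bmatrix}A_i&*\\0&A_i^s\end{bmatrix},\qquad P_i^sA_i^s+(A_i^s)'P_i^s=-I,\quad P_i^s>0 .
$$

Replace $P_i$ by $\operatorname{diag}[J_i'P_iJ_i,\ \sigma P_i^s]$, and consider the form $2e_i'P_i(A-L_iC_i)e_i-z_i'M_iz_i$. Its first diagonal block is negative definite by (7). It depends on $\sigma$ only through a term $-\sigma I$ in the second diagonal block. Hence, for large $\sigma$ and small $\alpha,\epsilon>0$,

$$
2e_i'P_i(A-L_iC_i)e_i+2\alpha e_i'P_ie_i\le z_i'M_iz_i-\epsilon\|z_i\|^2 .
$$

Since $\sum_iM_i=0$ and the graph is connected, there are symmetric edge flows $F_{ij}$ with $\sum_{j\in\mathcal V_i}F_{ij}-\sum_{l\in\mathcal O_i}F_{li}=M_i$. Set

$$
\Pi_{ij}=\kappa\rho_iI+F_{ij},\qquad K_i=\kappa\rho_iP_i^{-1}H' .
$$

Then $\Pi_{ij}>0$ for large $\kappa$, and $M_i+\sum_{l\in\mathcal O_i}\Pi_{li}=\sum_{j\in\mathcal V_i}\Pi_{ij}$. With $\zeta_j=z_j-z_i$, the left side of (8) minus its right side is at most

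$$
-\epsilon\|z_i\|^2-\sum_{j\in\mathcal V_i}\big(2z_i'F_{ij}\zeta_j+\zeta_j'\Pi_{ij}\zeta_j\big)\le-\epsilon\|z_i\|^2+\sum_{j\in\mathcal V_i}z_i'F_{ij}\Pi_{ij}^{-1}F_{ij}z_i .
$$

This is nonpositive for large $\kappa$.

*(iv) ⇒ (i).* The supply terms cancel when (8) is summed over $i$. $\square$

### 6.4. Proof of Lemma 2

For symmetric $M$, let $X(M)$ be the $n\times n$ matrix with entries $h_k'Mh_l/(\lambda_k+\lambda_l)$. It is diagonally congruent to $[c_{kl}h_k'Mh_l]$.

By (9), there is a matrix $R$ with all row sums equal to $1/2$ and

$$
R_{kj}>\sum_{l\ne k}c_{kl}|h_k'G_jh_l|\quad\text{for all }k,j .
$$

The matrix $\Gamma=\sum_{t\ge1}R^t$ has positive entries and unit row sums, and $\Gamma=R(I+\Gamma)$. Put

$$
\hat M_s=\sum_j(\Gamma_{js}-\delta_{js})G_j,\qquad\text{so that}\quad\sum_s\hat M_s=0 .
$$

For $k\ne s$,

$$
\sum_{l\ne k}c_{kl}|h_k'\hat M_sh_l|<\sum_jR_{kj}(\Gamma_{js}+\delta_{js})=\Gamma_{ks}=h_k'\hat M_sh_k .
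$$

By diagonal dominance, $X(\hat M_s)$ is positive definite once row and column $s$ are deleted. The same holds for $X(\hat M_s-\epsilon I)$ with small $\epsilon>0$. Also $X(I)>0$, since it is the Gram matrix of the linearly independent functions $h_ke^{-\lambda_kt}$ in $L_2[0,\infty)$.

Each $\mathcal U_i$ is spanned by some of the eigenvectors $x^k$. By joint detectability, each $s$ has a node $\phi(s)$ with $x^s\notin\mathcal U_{\phi(s)}$. Set

$$
M_i=\frac{n\epsilon}NI+\sum_{s:\,\phi(s)=i}(\hat M_s-\epsilon I).
$$

These matrices add up to zero. In eigenvector coordinates, $X(M_i)$ is positive definite on $\mathcal U_i$, and $2x'X(M_i)Ax=x'H'M_iHx$ there. Hence (7) holds with $P_i=X(M_i)-\epsilon_1I$ on $\mathcal U_i$, for small $\epsilon_1>0$. $\square$

### 6.5. Proof of Lemma 3

*Step 1: parameters.* Let $\ell=\sqrt{\ln(r+1)}$ and $d=\lfloor\ell/2\rfloor$. Let $Q$ be the least odd positive integer with $Q^d\ge r+1$, and put

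$$
\theta=4(r+1)^2,\qquad\Lambda=\frac{Q^d}{14\cdot3^d}.
$$

Then $Q=e^{2\ell+O(1)}$ and $3^d\le e^{0.55\ell}$. By (10), $\Lambda/m\ge e^{2.45\ell-O(1)}$. Hence, for all $r$ above an absolute constant,

$$
Q\ge100,\qquad Q\ge28d\,3^d,\qquad2^{\Lambda/(2m)}\ge\theta^{Q+2}. \tag{11}
$$

*Step 2: classes of edges.* On the torus $\mathbf Z_Q^d$, let $\operatorname{dist}(x,y)$ be the least Euclidean norm of an integer vector congruent to $x-y$. Since $Q$ is odd, every edge of the complete graph on the torus has endpoints

$$
(\sigma\pm b)/2\ \bmod Q,\qquad\sigma\in\{0,\dots,2Q-1\}^d,\quad b\equiv\sigma\ (\mathrm{mod}\ 2),\quad0<\|b\|_\infty<Q/2 .
$$

Here $\sigma$ is unique, $b$ is unique up to sign, and the edge has length $\|b\|$. Edges with the same $\sigma$ form a *class*. A class is a matching, because $\sigma$ and one endpoint determine $\pm b$ modulo $2Q$.

Call an edge *early* if $|b_1|\le Q/8$, and *late* if $|b_1|\ge3Q/8$. For $Q\ge100$, each of these ranges contains at least $Q/20$ allowed positive values of $b_1$ of either parity. Each other coordinate has at least $Q/3$ allowed values of either parity. So every class has at least $(Q/20)(Q/3)^{d-1}\ge2\Lambda$ early edges, and at least $2\Lambda$ late edges.

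Delete arbitrary vertices until $r+1$ remain. By (11), the number deleted is at most

$$
Q^d-(Q-2)^d\le2dQ^{d-1}\le\Lambda .
$$

Since classes are matchings, each class retains at least $\Lambda$ early edges and at least $\Lambda$ late edges.

*Step 3: ordering the edges.* List the classes along a Hamiltonian path of the grid $\{0,\dots,2Q-1\}^d$, so that consecutive values of $\sigma$ differ by one in a single coordinate. Within each class, list the edges by nondecreasing $|b_1|$. The list has $r(r+1)/2\ge n$ entries. Identify mode $k$ with its $k$-th entry.

Take edges $k<l$, with data $(\sigma,b)$ and $(\tilde\sigma,\tilde b)$, whose classes are $t\ge0$ steps apart. Define

$$
\eta_{kl}=\eta_{lk}=\tfrac12(\|b\|^2+\|\tilde b\|^2)-\max_{x\in k,\ y\in l}\operatorname{dist}(x,y)^2 ,
$$

where the maximum is over endpoints. Each difference $x-y$ is represented by $(\delta+g)/2$, where $\delta=\sigma-\tilde\sigma$ and $g=\pm b\pm\tilde b$. We have $\|\delta\|_1\le t$, $\|\delta\|_\infty\le2Q$ and $\|g\|_\infty\le Q$. Therefore $\operatorname{dist}(x,y)^2\le\|g\|^2/4+Qt$, and the parallelogram law gives

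$$
\eta_{kl}\ge\tfrac14\min_\pm\|b\pm\tilde b\|^2-Qt . \tag{12}
$$

We claim that

$$
\eta_{kl}\ge1,\qquad\text{or}\qquad t\ge1\ \text{ and }\ l-k\ge t\Lambda . \tag{13}
$$

There are four cases.

- If $t=0$, the vectors $b\pm\tilde b$ are nonzero and have even entries. Then (12) gives $\eta_{kl}\ge1$.
- If $t=1$, $k$ is late and $l$ is early, then (12) gives $\eta_{kl}\ge Q^2/64-Q\ge1$.
- If $t=1$ and $k$ is not late, all late edges of its class lie between $k$ and $l$. If $t=1$ and $l$ is not early, all early edges of its class lie between them. In either case $l-k\ge\Lambda$.
- If $t\ge2$, the intervening classes contain at least $2(t-1)\Lambda\ge t\Lambda$ edges.

This proves (13).

The definition of $m$ gives $\lambda_{k+m}>2\lambda_k$, and hence

$$
c_{kl}\le2\sqrt{\lambda_k/\lambda_l}\le3\cdot2^{-(l-k)/(2m)} .
$$

In the second alternative of (13), it follows from (11) and (12) that

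$$
c_{kl}\theta^{-\eta_{kl}}\le3\theta^{-(Q+2)t}\theta^{Qt}\le1/\theta .
$$

In the first alternative the same bound holds because $c_{kl}\le1$. Thus

$$
c_{kl}\theta^{-\eta_{kl}}\le1/\theta\qquad\text{for all }k\ne l . \tag{14}
$$

*Step 4: the vectors.* Index the coordinates of $\mathbf R^{r+1}$ by the remaining vertices. For the edge $k=\{x,y\}$, set

$$
\omega_k=\theta^{\operatorname{dist}(x,y)^2},\qquad h_k=\frac{u_x-u_y}{\sqrt{\omega_k}},\qquad G_k=-\frac{\omega_k}2(u_xu_y'+u_yu_x').
$$

Then $h_k'G_jh_k=\delta_{jk}$. For $k\ne l$, the number $h_k'G_jh_l$ involves the four entries $(G_j)_{xy}$ with $x\in k$ and $y\in l$. Each position $(x,y)$ is nonzero for at most one $j$, and its modulus is then $\frac12\theta^{\operatorname{dist}(x,y)^2}$. Hence

$$
\sum_j|h_k'G_jh_l|\le2\theta^{-\eta_{kl}} .
$$

By (14), the double sum in (9) is at most $2n/\theta\le1/4$.

Finally, all the $h_k$ lie in the $r$-dimensional space $\mathbf 1^\perp$. Restricting the forms $G_j$ to this space gives separated vectors in $\mathbf R^r$. $\square$

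### 6.6. Proof of Lemma 4

Let $H$ have columns $h_k$ and at most $2m/3$ rows. We construct a nonzero solution of (6). If some $h_k=0$, take $Z_k=0$ and $Z_i=u_ku_k'$ for $i\ne k$. So assume that all columns are nonzero.

Rescale time so that $m$ eigenvalues lie in $[1,2]$. Among their indices choose a nonempty set $S$, minimal under inclusion, with

$$
\vartheta:=\operatorname{rank}\{h_k:k\in S\}/|S|\le2/3 .
$$

Every nonempty proper subset $T$ of $S$ then has rank greater than $\vartheta|T|$.

As in [11], we rescale the columns. With the determinant taken on their span, let

$$
\psi(t)=\ln\det\sum_{k\in S}e^{t_k}h_kh_k'-\vartheta\sum_{k\in S}t_k .
$$

This function is unchanged when a constant is added to every $t_k$. Relabel so that $t_1\ge\dots\ge t_{|S|}$, and let $\varrho_k$ be the rank of the first $k$ columns. Keep only the term of the greedy basis in the Cauchy–Binet formula, and sum by parts. This gives

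$$
\psi(t)\ge-c+\sum_{k<|S|}(\varrho_k-\vartheta k)(t_k-t_{k+1}),
$$

where $c$ does not depend on $t$. All the coefficients $\varrho_k-\vartheta k$ are positive, so $\psi$ attains its minimum.

At a minimizer, replace $h_k$ by $e^{t_k/2}h_k$. This diagonal change of state coordinates preserves $A$ and the $\mathcal U_i$. The condition $\nabla\psi=0$ says that the orthogonal projector $\Theta$ of $\mathbf R^S$ onto the row space of $[h_k]_{k\in S}$ has all diagonal entries equal to $\vartheta$.

Work on $\mathbf R^S$, extending matrices by zero. For $i\in S$, the vector

$$
b_i=u_i-\frac{(I-\Theta)u_i}{1-\vartheta}
$$

has zero $i$-th entry and satisfies $Hb_i=h_i$ and $\|b_i\|^2=\vartheta/(1-\vartheta)\le2$. Put $Z_i=I-u_iu_i'+b_ib_i'$ for $i\in S$, and $Z_i=I$ for $i\notin S$. Then $\operatorname{im}Z_i\subset\mathcal U_i$ and $HZ_iH'=\sum_{k\in S}h_kh_k'\ne0$ for every $i$.

It remains to check that $AZ_i+Z_iA\ge0$. This is clear for $i\notin S$. For $i\in S$, write $A=\frac32I+E$ on $\mathbf R^S$, where $\|E\|\le1/2$. Row and column $i$ of $AZ_i+Z_iA$ vanish, and on the other coordinates

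$$
AZ_i+Z_iA=2A+3b_ib_i'+Eb_ib_i'+b_ib_i'E\ge(2-\|b_i\|^2)I\ge0 .
$$

By Theorem 2, $H$ is not admissible. $\square$
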